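\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\hl}[1]{\textbf{#1}}

\title{Reachability in Star-Like Systems with a Fixed Client Type Can Be Complete for Quasi-Polynomial Classes between NP and PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability is PSPACE-complete for cooperating systems in which one server communicates with many clients. We study the problem when the server remains arbitrary but all clients are copies of one fixed finite transition system. For every $m\geq 1$ we construct a nondeterministic client for which reachability is complete for nondeterministic time $2^{O(\log^{1+1/m}n)}$ with simultaneous polynomial space. For this client, shortest paths to a reachable state have worst-case length $2^{\Theta(\log^{1+1/m}n)}$ in instances of size $n$. Both statements are unconditional. Under a weak nondeterministic exponential time hypothesis, these problems form an infinite strictly decreasing chain between PSPACE and NP, so that no classification of clients into finitely many complexity degrees exists.
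\end{abstract}

\section{Introduction}

The global state space of a cooperating system grows exponentially with the number of its components, and deciding whether a given state can be reached is PSPACE-complete \cite{MM08}. Majster-Cederbaum and Semmelrock \cite{MS13} asked which restrictions make this problem easier, with 2SAT and HORNSAT as models of a useful answer. They showed that it does not suffice to arrange the components in a line or in a star. Among the other starting points they name is a restriction on the behavior of the components.

For stars there is a natural restriction of this kind. The clients of a service follow a fixed protocol $T$, whereas the server is the program under analysis. Every finite transition system $T$ thus defines a problem $\Reach(T)$: reachability in stars with an arbitrary server and any number of copies of $T$. This resembles satisfiability with a fixed set of clause types, which is always in P or NP-complete by Schaefer's theorem \cite{Sch78}. Related problems for finite monoids have been found to be in P, NP-complete or PSPACE-complete \cite{FK18,Ste19}. One might therefore expect two kinds of clients. A client that can serve as a reusable memory cell makes the problem PSPACE-complete, and any other client should admit short paths and a problem in NP.

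We show that this picture is wrong. We define nondeterministic clients $T_2,T_3,\dots$ with five ports each and prove the following.
\begin{enumerate}
\item For every $m\geq1$, $\Reach(T_{2m+1})$ is complete for the class $\C_m$ of problems solvable nondeterministically in time $2^{O(\log^{1+1/m}n)}$ and polynomial space.
\item In instances of $\Reach(T_{2m+1})$ of size at most $n$, shortest paths to the target have worst-case length $2^{\Theta(\log^{1+1/m}n)}$.
\item $\Reach(T_2)$ is PSPACE-complete, although no fixed number of copies of $T_2$ imitates a memory cell in the sense of Remark \ref{nocell}.
\end{enumerate}
Suppose that unsatisfiability of 3-CNF formulas with $v$ variables cannot be verified in nondeterministic time $2^{O(v^\gamma)}$ for any $\gamma<1$, a weak form of the hypotheses in \cite{CGI16}. Then the problems in the first item are pairwise inequivalent, none is in NP and none is PSPACE-hard. Under this assumption, client/server systems have no analogue of Schaefer's theorem.

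The source of the exponents is a rule of inference for parity checks. With one copy of $T_r$ a server can enforce that many bits are zero, provided that each of them can be recovered from $r$ consecutive stretches of the run. We determine, for odd $r$, how many bits can be controlled by $n$ parallel applications of this rule, and we show that no server can use the clients substantially better.

Section \ref{model} defines the model and the clients. Section \ref{der} analyzes the rule of inference. Section \ref{upper} bounds the length of shortest paths and Section \ref{lower} gives the matching reduction. Conclusions and related work are in Section \ref{con}. Logarithms are binary, reductions are polynomial-time many-one reductions, and hidden constants may depend on the client.

\section{Interaction Systems with a Fixed Client}\label{model}

We use the interaction systems of G\"ossler and Sifakis \cite{GS05} in the form given in \cite{MS13}.

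\begin{definition}
An \hl{interaction system} has finitely many components. Component $i$ is a finite labeled transition system $(Q_i,A_i,\to_i,q_i^0)$, and the sets $A_i$ of \hl{ports} are pairwise disjoint. The system also has a set of \hl{interactions}. These are nonempty sets of ports with at most one port per component, and together they contain all ports. A \hl{global state} assigns a state to each component. When an interaction is performed, the participating components take a transition labeled by their port and the others stay where they are. A \hl{witness} for a global state $q$ is a sequence of interactions that leads from $(q_i^0)_i$ to $q$.
\end{definition}

A sequence of interactions projects to a word over each $A_i$. It is a witness for $q$ iff, for every $i$, its projection can lead from $q_i^0$ to $q_i$.

\begin{definition}
Let $T$ be a finite labeled transition system. A \hl{$T$-star} is an interaction system with one arbitrary component, the \hl{server}, and at least two \hl{clients}, which are copies of $T$ with renamed ports. Every client shares an interaction with the server, and no interaction involves two clients. $\Reach(T)$ asks whether a given global state of a given $T$-star has a witness. By $w_T(n)$ we denote the largest length of a shortest witness among the positive instances of size at most $n$.
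\end{definition}

\begin{example}\label{cell}
The client in the running example of \cite{MS13} has two states and alternates between \emph{connect} and \emph{disconnect}. A server can use it to store a bit, so $\Reach(T)$ is PSPACE-complete. If $T$ has no cycle, then each client moves a bounded number of times, $w_T$ is polynomially bounded and $\Reach(T)$ is in NP.
\end{example}

Our clients have the ports $\la,\lb,\lc,\#,\$$. We first describe the words they accept.

\begin{definition}
Cut a word at the letters $\$$ into \hl{blocks}, each block at the letters $\#$ into \hl{fields}, and each field at the letters $\lc$ into \hl{pieces}. All of these may be empty. The \hl{value} of a field is the number, modulo $2$, of its pieces that contain the factor $\la\lb$. For fixed $r\geq2$, a block is \hl{uniform} if it has exactly $r$ fields and they have the same value. The language $L_r$ consists of the words in which some block is not uniform or all fields have value $0$.
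\end{definition}

\begin{example}
Let $r=3$. The word $\la\lb\lc\la\lb\,\#\,\lb\la\,\#$ has field values $0,0,0$ and is in $L_3$. The word $\la\lb\,\#\,\lc\la\lb\,\#\,\la\lb\lc$ has values $1,1,1$ and is not. Appending $\$\,\la\lb\,\#\,\#$ to it adds a block with values $1,0,0$, and the result is in $L_3$. A single non-uniform block thus disables the test on the whole word.
\end{example}

The language $L_r$ is regular, so it has finitely many right quotients $L_rv^{-1}=\{u\mid uv\in L_r\}$.

\begin{definition}
The states of the client $T_r$ are the right quotients of $L_r$ and a new initial state $q^0$. For a port $\sigma$ and quotients $X,Y$ there is a transition $q^0\xrightarrow{\sigma}Y$ iff $\sigma\in Y$, and a transition $X\xrightarrow{\sigma}Y$ iff $X\sigma\subseteq Y$.
\end{definition}

\begin{remark}\label{states}
Only the empty word leads to $q^0$. The words that lead to $L_rv^{-1}$ are exactly the nonempty words $u$ with $uv\in L_r$. One inclusion follows by induction on $|u|$. For the other, $u=\sigma_1\cdots\sigma_k$ passes through the states $L_r(\sigma_{i+1}\cdots\sigma_kv)^{-1}$. In particular, $L_r$ itself is a state.
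\end{remark}

\section{Tight Bounds for Parallel Derivations}\label{der}

We read a vector $v\in\F^N$ as the parity check $v\cdot x=0$ on an unknown $x\in\F^N$. A subspace $W$ collects the checks that are already known to hold.

\begin{definition}
An \hl{$r$-split} for $W$ consists of adjacent, possibly empty intervals $I_1,\dots,I_r$ of positions and vectors $v_1,\dots,v_r$ that are congruent modulo $W$, where $v_i$ is supported in $I_i$. Its \hl{range} is $I_1\cup\dots\cup I_r$.

A \hl{derivation of order $r$} starts with $W=\{0\}$ and enlarges $W$ in steps of two kinds. An \hl{axiom} adds one arbitrary vector. A \hl{round} adds all vectors of a family of $r$-splits for $W$ whose ranges are pairwise disjoint. The \hl{size} of the derivation is its number of steps. It is \hl{complete} if it ends with $W=\F^N$.
\end{definition}

\begin{example}\label{two}
For $r=2$ and $N=2^h$ there is a complete derivation of size $h+1$. Its axiom is the all-ones vector, and each round cuts the vectors of the preceding step in half.
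\end{example}

\subsection{The upper bound}

The idea is to give a check that spans $\ell$ positions the weight $\ell^\theta$, with $\theta$ slightly below $1$. In the simplest case, a split with interval lengths $\ell_1,\dots,\ell_r$ replaces the checks $v_i+v_{i+1}$ by the checks $v_i$. This changes the total weight by
\[
\Psi=\sum_{i=1}^{r}\ell_i^\theta-\sum_{i=1}^{r-1}(\ell_i+\ell_{i+1})^\theta .
\]
A gain is possible only if the lengths differ enormously.

\begin{lemma}\label{gain}
Let $r=2m+1$ with $m\geq1$, let $s\geq3$ and $\theta=1-\frac1{2s}$. For all $\ell_1,\dots,\ell_r\geq1$ we have $\Psi\leq2^{1-s^m}(\ell_1+\dots+\ell_r)$.
\end{lemma}

\begin{proof}
Assume $\Psi>0$ and let $\mu=\ell_k$ be the smallest length. Orient the $2m$ edges of the path $1,\dots,r$ away from $k$. For an edge from $i$ to $j$ put $u=\ell_i/\mu$ and $v=\ell_j/\mu$, and give the edge the cost
\[
\tau=(u+v)^\theta-v^\theta\ \geq\ \theta u\,(u+v)^{-1/(2s)},
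\]
where the inequality is concavity. Then $\Psi=\mu^\theta(1-\sum\tau)$. Hence $\Psi\leq\mu$ and the costs sum to less than $1$.

Consider an edge with $\tau\leq\frac12$ or $u\geq4$. In the first case $(u+v)^{1/(2s)}\geq2\theta u$, and in the second $(u+v)^{1/(2s)}\geq\theta u$. Since $\theta\geq\frac56$ and $u\geq1$, the respective bound is at least $\sqrt{2u}$. Thus $u+v\geq(2u)^s$. This gives $v\geq u$ and therefore
\[
2v\geq(2u)^s\geq8 .
\]
In particular the next edge in the same direction, if there is one, has $u\geq4$.

The two directed paths that leave $k$ have $2m$ edges together. So at least two edges are followed by $m-1$ or more further edges, and one of these has cost at most $\frac12$. Applying the last inequality along $m$ edges, beginning with this one, yields $\max_i\ell_i\geq2^{s^m-1}\mu$. The claim follows from $\Psi\leq\mu$.
\end{proof}

\begin{theorem}\label{derupper}
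Let $m\geq1$. If $\F^N$ has a complete derivation of order $2m+1$ and size at most $n$, then
\[
N\leq(2n)^{2s}\qquad\text{for}\qquad s=\max\{3,\lceil(2+\log n)^{1/m}\rceil\}.
\]
\end{theorem}

\begin{proof}
Let $\theta=1-\frac1{2s}$. We define the weight of a subspace without choosing a basis. Identify position $i$ with the real segment $[i-1,i]$. For a real interval $J$ let $W_J$ be the space of vectors in $W$ whose support lies inside $J$. Put
\[
G_W(\ell)=\ell\dim W-\int_{\mathbb R}\dim W_{[x,x+\ell]}\,dx,\qquad
\Phi(W)=\theta(1-\theta)\int_0^\infty G_W(\ell)\,\ell^{\theta-2}\,d\ell .
\]
We use two elementary facts. The set of $x$ for which $[x,x+\ell]$ contains a given interval of length $d>0$ has measure $\ell-\min(\ell,d)$, and
\[
\theta(1-\theta)\int_0^\infty\min(\ell,d)\,\ell^{\theta-2}\,d\ell=d^\theta .
\]
They give $\Phi(\F^N)=N$. Clearly $\Phi(\{0\})=0$.

Suppose that a vector $v\notin W$ is added to $W$. Then $\dim W_J$ grows by one if $J$ contains the support of a vector in $v+W$, and is unchanged otherwise. So $G_W(\ell)$ changes by $\ell$ minus the measure of the set of $x$ for which $[x,x+\ell]$ contains such a support. This change equals $\ell$ for $\ell<1$ and always lies between $-N$ and $\min(\ell,N)$. Hence all integrals converge, and an axiom increases $\Phi$ by at most $N^\theta$.

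In a round, add the splits one after another. A split that enlarges the current space adds one dimension, and all its vectors lie in one nonzero coset. In particular, its intervals have lengths $\ell_i\geq1$. The indices $i$ with $I_i\subseteq J$ are consecutive. The indicator of the event that there is such an index is therefore
\[
\sum_{i=1}^r[I_i\subseteq J]-\sum_{i=1}^{r-1}[I_i\cup I_{i+1}\subseteq J].
\]
It follows that $G_W(\ell)$ grows by at most $\sum_i\min(\ell,\ell_i)-\sum_i\min(\ell,\ell_i+\ell_{i+1})$, and that $\Phi$ grows by at most $\Psi$. As the ranges are disjoint, Lemma \ref{gain} bounds the increase in one round by $2^{1-s^m}N\leq N/(2n)$.

Summing over all steps gives $N\leq nN^\theta+N/2$, that is, $N^{1/(2s)}\leq2n$.
\end{proof}

\subsection{The lower bound}

We assemble long derivations from small ones. Splits and rounds are defined as before in a space $(\F^k)^\beta$, which has $\beta$ positions with $k$ coordinates each.

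\begin{definition}
A \hl{$(\beta,k,k')$-scheme of order $r$} consists of $k'$ vectors in $(\F^k)^\beta$, its axioms, and a sequence of $r$-splits whose range is the set of all positions. Each split is a split for the span of the axioms and the vectors of the earlier splits. All these vectors together span the whole space.
\end{definition}

We omit splits that add nothing, so a scheme has at most $\beta k$ splits. Axioms may be zero, so $k'$ can always be increased.

Given a $(\beta,k_j,k_{j+1})$-scheme for each $0\leq j<h$, we \hl{stack} these schemes as follows. Divide the positions of $(\F^{k_0})^{\beta^h}$ into consecutive \hl{windows} of length $\beta^j$, for each level $0\leq j\leq h$. To every window of level $j$ we attach $k_j$ vectors supported in it. On level $0$ these are the unit vectors. For a window of level $j+1$, substitute the vectors of its $\beta$ subwindows for the unit vectors of scheme $j$, and attach the images of the axioms.

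Take the $k_h$ vectors of the top window as axioms and go through the stages $j=h-1,\dots,0$. In stage $j$, each split of scheme $j$ is carried out in all windows of level $j+1$ at once, which is one round. After the stage, all vectors of level $j$ are in $W$. We obtain a complete derivation with $k_h$ axioms and at most $\beta k_j$ rounds in stage $j$.

The next lemma raises the order by two. It uses row and diagonal parities to produce one further copy of a bit on either side of its window.

\begin{lemma}\label{widen}
Let the positions be divided into $M$ consecutive windows. Suppose that $\kappa$ rounds of $r$-splits lead from $W$ to $W'$, and that in each round the ranges are exactly these windows. Then at most $2\kappa+M$ axioms, followed by a sequence of $(r+2)$-splits of full range, lead from $W$ to $W'$.
\end{lemma}

\begin{proof}
Let $y_{j,p}$ be the first vector of the split in round $j$ and window $p$, and let $y_{j,p}=0$ for $j\notin\{1,\dots,\kappa\}$. The axioms are
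\[
R_j=\sum_py_{j,p}\quad(1\leq j\leq\kappa)\qquad\text{and}\qquad D_i=\sum_py_{i-p,p}\quad(2\leq i\leq\kappa+M).
\]
Treat the pairs $(j,p)$ in lexicographic order. When $(j,p)$ is reached, the vectors of all earlier splits have been added. So the original split at $(j,p)$ is a split for the current space. Modulo this space, $D_{j+p}$ and $R_j$ give
\[
\sum_{p'<p}y_{j+p-p',p'}\ \equiv\ y_{j,p}\ \equiv\ \sum_{p'>p}y_{j,p'} .
\]
The first sum is supported to the left of window $p$ and the second to its right. Together with the original split they form an $(r+2)$-split of full range. All vectors used lie in $W'$.
\end{proof}

\begin{lemma}\label{schemes}
For every $m\geq1$ there is an integer $c_m$ with the following property. For $t\geq1$, $\beta=2^{t^m}$, $\lambda=2^{c_mt^{m-1}}$ and $k\geq\beta$, a $(\beta,k,\lambda k)$-scheme of order $2m+1$ can be computed in time polynomial in $k$.
\end{lemma}

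\begin{proof}
A single vector is a $1$-split. So $k$ rounds of $1$-splits, with single positions as windows, produce all unit vectors of $(\F^k)^\beta$. Lemma \ref{widen} turns them into a scheme of order $3$ with at most $2k+\beta\leq4k$ axioms. Thus $c_1=2$ works.

Assume the claim for $m$, with $\beta$ and $\lambda$ as stated, and let $k\geq2^{t^{m+1}}=\beta^t$. Stack $t$ schemes with $k_j=\lambda^jk$, and apply Lemma \ref{widen} to each stage. The result is a scheme of order $2m+3$ on $\beta^t$ positions. Its number of axioms is at most
\[
\lambda^tk+\sum_{j<t}(2\beta\lambda^jk+\beta^t)\ \leq\ (1+3t\beta)\lambda^tk\ \leq\ 2^{(c_m+4)t^m}k .
\]
So $c_{m+1}=c_m+4$ works. Since $\lambda^t=\beta^{c_m}$, all spaces involved have dimension polynomial in $k$, and the construction takes polynomial time.
\end{proof}

To pass a step of a derivation to a client, we encode it by bits $\gamma_1,\dots,\gamma_N$ and words $\sigma_0,\dots,\sigma_N$, which we call its \hl{description}.
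\begin{itemize}
\item For an axiom, $\gamma$ is the added vector, $\sigma_N=(\#\la\lb)^{r-1}$, and the other $\sigma_i$ are empty.
\item For a round whose ranges are nonempty and partition the positions, $\gamma$ is the sum of all its vectors. List the positions in order, inserting $\#$ between adjacent intervals of a split and $\$$ between adjacent ranges. Then $\sigma_i$ is the word inserted after position $i$, and $\sigma_0$ is the word inserted before position $1$.
\end{itemize}
In both cases $|\sigma_i|\leq3r$.

\begin{theorem}\label{derlower}
Fix $m\geq1$. For $t\geq1$, $\beta=2^{t^m}$ and $0\leq h\leq t$, the space $\F^{\beta^h}$ has a complete derivation of order $2m+1$ and size $\beta^{O(1)}$. Each of its steps has a description, and $\gamma_i$ and $\sigma_i$ can be computed from $t$, $h$, the number of the step and $i$ in time $\beta^{O(1)}$.
\end{theorem}

\begin{proof}
Stack $h$ schemes from Lemma \ref{schemes} with $k_j=\lambda^j\beta\leq\beta^{c_m+1}$. Then delete all coordinates but the first at every position. This linear map preserves splits and completeness. The size is at most $k_h+\sum_{j<h}\beta k_j=\beta^{O(1)}$.

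The ranges of a round are the windows of one level, and its intervals are given by one split of one scheme. So $\sigma_i$ can be read off from the base-$\beta$ digits of $i-1$. These digits also select at most $h$ matrices of polynomial size from the schemes, and $\gamma_i$ is an entry of their product.
\end{proof}

For $h=t$ we have $N=2^{t^{m+1}}$ and size $2^{O(t^m)}$. This matches Theorem \ref{derupper} up to a constant factor in the exponent.

\section{Quasi-Polynomial Witnesses in Star-Like Systems}\label{upper}

A long witness contains many loops of the server. We show that some of them can be deleted without making a client reject. The idea is to select loops whose effect on the field values is linear. The demands of the clients then form a short derivation, which cannot be complete.

\begin{theorem}\label{short}
Let $m\geq1$ and $r=2m+1$. In a $T_r$-star with $n$ clients and $z$ server states, every reachable global state has a witness of length at most $z\cdot2^{O(\log^{1+1/m}n)}$.
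\end{theorem}

\begin{proof}
By Theorem \ref{derupper} there is $N=2^{O(\log^{1+1/m}n)}$ such that $\F^N$ has no complete derivation of order $r$ and size at most $n(2r+2+\log n)$. We show that every witness of length at least $z(8n+1)N$ can be shortened.

On a path for such a witness, some server state occurs more than $(8n+1)N$ times. This gives $(8n+1)N$ consecutive nonempty factors of the witness that are loops of the server. Any set of them can be deleted without affecting the server's target. A client with target $q^0$ has an empty projection and can be ignored. For a client with target $L_rv^{-1}$, we call its projection followed by $v$ its \emph{word}. By Remark \ref{states}, we have to keep this word in $L_r$ and the projection nonempty.

\emph{Selecting loops.} Form $N$ groups of $8n+1$ consecutive loops. For each group and each client, let $g$ be the projection of the group. Protect the following letters of $g$, as far as they exist:
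\begin{itemize}
\item the first and the last $\$$,
\item the first and the last letter from $\{\lc,\#,\$\}$,
\item the first $\la$ and the last $\lb$ in the longest prefix of $g$ over $\{\la,\lb\}$, and likewise in the longest such suffix.
\end{itemize}
These are at most eight letters per client. So each group has a loop without protected letters. We choose one and call it the \emph{slot} of the group. A vector $e\in\F^N$ stands for the deletion of the slots $k$ with $e_k=1$. Since a nonempty $g$ has a protected letter, nonempty projections remain nonempty.

\emph{Linearity.} Fix a client. Call a slot \emph{plain} if its projection contains neither $\#$ nor $\$$. We claim that deleting a plain slot $k$ changes the value of its field by a constant $\delta_k$, whichever other slots are deleted. If the slot lies between the first and the last letter from $\{\lc,\#,\$\}$ in $g$, then it affects only pieces inside $g$, and these meet no other slot. Otherwise it lies in the prefix or the suffix over $\{\la,\lb\}$. It then contains neither the first $\la$ nor the last $\lb$ of its piece. A piece contains $\la\lb$ iff its first $\la$ precedes its last $\lb$, so $\delta_k=0$.

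For a field $F$ of the client's word, let $v_F\in\F^N$ have the entry $\delta_k$ for every plain slot $k$ in $F$, and zeros elsewhere. Assign every slot to the field in which it begins. Consecutive fields then receive adjacent intervals of slots, and $v_F$ is supported in the interval of $F$.

\emph{Clients whose word has a non-uniform block.} We preserve one such block by at most $2r+1$ linear conditions on $e$. If it has more than $r$ fields, choose $r$ of its letters $\#$ and require $e_k=0$ for the slots that contain them. These letters stay in a common block. If it has at most $r$ fields, do the same for all its letters $\#$ and for the letters $\$$ that delimit it, and also require $v_F\cdot e=0$ for each of its fields.

\emph{The remaining clients.} In the word of such a client, all blocks are uniform and all values are $0$. We claim that the word stays in $L_r$ if one of the following holds:
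\begin{enumerate}
\item[a)] $v_F\cdot e=0$ for all fields $F$, or
\item[b)] $v_F\cdot e\neq v_{F'}\cdot e$ for two fields $F,F'$ of one block.
\end{enumerate}
Consider a deleted slot that contains $\$$. The blocks it touches lie between the protected letters $\$$ of its group. They meet no other slot, so $v_F=0$ for their fields. The deletion replaces them by a single block in which all fields but one are old fields. As $r\geq2$, this block is non-uniform or has only values $0$. Every other block either loses a letter $\#$ and becomes non-uniform, or keeps its $r$ fields, now with values $v_F\cdot e$. This proves the claim.

\emph{Choosing $e$.} We build a derivation. Its first axioms are the conditions for the clients with a non-uniform block. For each remaining client, let $U$ be the span of the vectors $v_F+v_{F'}$, where $F$ and $F'$ are fields of a common block. As long as there is an untreated client with $\dim((U+W)/W)\leq\log n$, treat it as follows. Add at most $\log n$ axioms so that $U\subseteq W$. Its blocks are now $r$-splits with disjoint ranges, and one round adds all its vectors $v_F$.

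This derivation has size at most $n(2r+2+\log n)$, so it ends with $W\neq\F^N$. Every $e\in W^\perp$ preserves the chosen non-uniform blocks and satisfies a) for the treated clients. If no untreated client is left, take any nonzero $e\in W^\perp$. Otherwise choose $e\in W^\perp$ uniformly at random. An untreated client violates b) with probability $2^{-\dim((U+W)/W)}<1/n$. Hence some $e$ satisfies b) for all untreated clients, and this $e$ is nonzero. In both cases the deletion gives a shorter witness.
\end{proof}

\section{Completeness of Reachability in Star-Like Systems}\label{lower}

\begin{definition}
For $m\geq1$, let $\C_m$ be the class of languages accepted by a nondeterministic Turing machine that, on inputs of length $n$, uses polynomial space and at most $2^{O(\log^{1+1/m}n)}$ steps.
\end{definition}

These classes are closed under reductions, and $\mathrm{NP}\subseteq\dots\subseteq\C_2\subseteq\C_1\subseteq\mathrm{PSPACE}$.

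The idea of our reduction is to arrange a computation in a tree, which the server traverses. A server of polynomial size can store neither a configuration nor its position in the tree. It guesses each bit whenever it needs it, and the clients check by means of derivations that the guesses are consistent. What the server has to send to the clients depends in turn on guessed bits. We avoid a circular argument by letting the checks on one level of the tree depend only on guesses for higher levels and on one stored digit.

We treat two choices of parameters at once:
\begin{enumerate}
\item[(i)] $r=2m+1$, $\beta=2^{t^m}$ and $D=t$, with the derivations of Theorem \ref{derlower},
\item[(ii)] $r=2$, $\beta=2$ and any $D\geq1$, with the derivations of Example \ref{two}.
\end{enumerate}
For $0\leq\ell\leq D$ let $\Delta_\ell$ be the complete derivation on $\beta^{D-\ell}$ positions. We identify these positions with the nodes of height $\ell$ in the complete $\beta$-ary tree of height $D$, from left to right. Let $\mathcal M$ be a nondeterministic Turing machine together with an input, and suppose that its configurations are encoded by $S$ bits.

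\paragraph{Variables.} For each level $\ell$ there is a set $X_\ell$ of Boolean variables. They encode configurations $C_{\ell,0},\dots,C_{\ell,\beta}$ and, if $\ell<D$, a digit $P_\ell\in\{1,\dots,\beta\}$. If $\ell\geq1$, they also encode a table with one pair $(\gamma,\sigma)$ for each step of $\Delta_{\ell-1}$ and each $p\in\{1,\dots,\beta\}$. A formula $\varphi_\ell$ over $X_\ell\cup\dots\cup X_D$ states the following.
\begin{itemize}
\item If $\ell=D$, then $C_{D,0}$ is the initial configuration and $C_{D,\beta}$ is accepting.
\item If $\ell<D$, then $C_{\ell,0}=C_{\ell+1,P_\ell-1}$ and $C_{\ell,\beta}=C_{\ell+1,P_\ell}$.
\item If $\ell=0$, then $C_{0,\beta}$ is equal to $C_{0,0}$ or is a successor of it.
\item If $\ell\geq1$, then the table entry for a step and for $p$ is the pair $(\gamma_i,\sigma_i)$ of that step, where $i$ is child $p$ of the node with address $(P_{D-1},\dots,P_\ell)$.
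\end{itemize}
These conditions are decidable in time polynomial in $\beta+D+S$. By adding variables for the gates of a circuit to $X_\ell$, we write $\varphi_\ell$ as a CNF formula of polynomial size.

\paragraph{Clients.} The \hl{events of level $\ell$} are the pairs $(y,0)$ and $(y,1)$ for $y\in X_\ell$ and, if $\ell\geq1$, the symbols $\langle\ell,p\rangle$ for $1\leq p\leq\beta$. We write $E\prec E'$ for the statement that some occurrence of $E$ is strictly earlier than some occurrence of $E'$. The \hl{assertions of level $\ell$} are
\begin{itemize}
\item the negations of $(y,0)\prec(y,1)$ and of $(y,1)\prec(y,0)$, for $y\in X_\ell$,
\item if $\ell\geq1$, the negation of $\langle\ell,p\rangle\prec\langle\ell,p\rangle$ for $p\leq\beta$, and $\langle\ell,p\rangle\prec\langle\ell,p+1\rangle$ for $p<\beta$.
\end{itemize}
Each assertion of level $\ell$ has its own copies of $T_r$, one for each step of $\Delta_\ell$.

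\paragraph{The server.} The server has one port for each client port and shares an interaction with it. In this way it sends letters to the clients. Its other moves are singleton interactions. To \hl{announce} an event, it goes through all assertions. If an assertion is $E\prec E'$ or its negation, the server sends $\lb$ to the clients of this assertion if the event is $E'$, and afterwards $\la$ if the event is $E$. To \hl{read} a variable $y$, it guesses a bit $d$ and announces $(y,d)$.

The server first sends each client the word $\sigma_0$ of its step. It then runs through phases, beginning with one of level $0$. A \hl{phase of level $\ell$} has three parts.
\begin{enumerate}
\item[a)] If $\ell<D$, read $P_\ell$, keep the result $p$ until the end of the phase, and announce $\langle\ell+1,p\rangle$.
\item[b)] For each clause of $\varphi_\ell$, read one of its variables, choosing a value that satisfies the clause.
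\item[c)] For each client of an assertion of level $\ell$, read the pair $(\gamma,\sigma)$ for its step and for $p$ from the table in $X_{\ell+1}$. For $\ell=D$ use the fixed pair $(\gamma_1,\sigma_1)$ instead. Send this client the word $\zeta\sigma$, where
\[
\zeta=\begin{cases}
\la\lb\lc\la\lb\lc&\text{if }\gamma=0,\\
\lc&\text{if $\gamma=1$ and the assertion is a negation},\\
\lc\la\lb\lc&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
The server blocks if the bits it reads are not a valid encoding. After a phase of level $D$ it enters its final state. After a phase of level $\ell<D$ it continues on level $\ell+1$ if $p=\beta$, and on level $0$ otherwise. The target $q$ consists of the final state of the server and the state $L_r$ for every client.

\begin{remark}\label{size}
The system is a $T_r$-star. Apart from its place in the above program, the server stores only $p$ and a constant number of bits. Hence the system can be constructed in time polynomial in $\beta+D+S$ and the size of $\mathcal M$.
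\end{remark}

\begin{theorem}\label{sim}
For both choices of parameters, $q$ is reachable iff $\mathcal M$ accepts within $\beta^D$ steps. Every witness for $q$ has length at least $\beta^D$.
\end{theorem}

\begin{proof}
Consider any path of the server to its final state. The \emph{span} of a phase of level $\ell$ consists of this phase and all phases after the preceding phase of level at least $\ell$, or from the start if there is none. Its \emph{children} are the phases of level $\ell-1$ in its span. The level rises by at most one from phase to phase, so the phases form a tree, traversed in postorder. Every event of level $\ell$ is announced in the span of a phase of level $\ell$, before part c) of that phase. We say that an assertion of level $\ell$ \emph{holds} at such a phase if it is true of the events in its span.

Suppose that all assertions of levels above $\ell$ hold at all phases of their level. Then every phase above level $\ell$ has exactly $\beta$ children, with the digits $1,\dots,\beta$ in this order. Within its span, all readings of a variable of its level agree. This assigns values to the variables of that phase, where unread variables are set arbitrarily. By part b), these values and those of its ancestors satisfy its formula. In particular, there are $N=\beta^{D-\ell}$ phases of level $\ell$, and the $i$th of them uses the correct pairs $(\gamma_i,\sigma_i)$ in part c).

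Fix an assertion of level $\ell$, which is $E\prec E'$ or its negation. Define $x\in\F^N$ by $x_i=1$ iff it fails at the $i$th phase of level $\ell$. A client of this assertion receives the word
\[
\sigma_0\,u_1\zeta_1\sigma_1\cdots u_N\zeta_N\sigma_N ,
\]
where $u_i\in\{\la,\lb\}^*$ contains $\la\lb$ iff $E\prec E'$ is true in the $i$th span. By the choice of $\zeta_i$, the factor $u_i\zeta_i$ contributes $\gamma_ix_i$ to the value of its field.

The client of an axiom $v$ therefore sees one block with values $v\cdot x,1,\dots,1$. Its word is in $L_r$ iff $v\cdot x=0$. The client of a round sees, for each split, a block with values $v_1\cdot x,\dots,v_r\cdot x$. If $x$ is orthogonal to the space before the round, then all these blocks are uniform. In that case its word is in $L_r$ iff $x$ is orthogonal to the space after the round. Since $\Delta_\ell$ is complete, induction over its steps gives:
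\begin{equation}\tag{$*$}
\text{all clients of the assertion receive words in $L_r$}\quad\Longleftrightarrow\quad x=0 .
\end{equation}

Now let $q$ be reached. By $(*)$ and induction on $\ell=D,\dots,0$, all assertions hold everywhere. So the tree is complete, which gives the bound on the length, and all formulas are satisfied. By induction on $\ell=0,\dots,D$, at every phase of level $\ell$ the machine can pass from $C_{\ell,0}$ to $C_{\ell,\beta}$ within $\beta^\ell$ steps. For the root this means that $\mathcal M$ accepts within $\beta^D$ steps.

Conversely, extend an accepting computation to exactly $\beta^D$ steps by repeating its last configuration. Label each node of the complete tree with its digit, configurations, table and gate values. Let the server traverse the tree and read these values. Then all assertions hold, and by $(*)$ every client receives a nonempty word in $L_r$. So $q$ is reachable.
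\end{proof}

\begin{theorem}\label{main}
For every $m\geq1$, the problem $\Reach(T_{2m+1})$ is $\C_m$-complete, and
\[
w_{T_{2m+1}}(n)=2^{\Theta(\log^{1+1/m}n)} .
\]
The problem $\Reach(T_2)$ is PSPACE-complete.
\end{theorem}

\begin{proof}
Theorem \ref{short} gives the upper bound on $w_{T_{2m+1}}$. It also gives membership in $\C_m$, since a witness can be guessed step by step while storing one global state and a counter.

For hardness, consider a machine with polynomial space and time $2^{c\log^{1+1/m}n}$. Use the parameters (i) with the least $t\geq1$ such that $t^{m+1}\geq c\log^{1+1/m}n$. Then $\beta^D=2^{t^{m+1}}$ bounds the running time, and $\beta=2^{t^m}$ is polynomial in $n$. Remark \ref{size} and Theorem \ref{sim} give the reduction.

For a machine that accepts at once, the construction gives positive instances of size $2^{O(t^m)}$ whose witnesses have length at least $2^{t^{m+1}}$. Taking the largest $t$ for which the size is at most $n$ gives the lower bound on $w_{T_{2m+1}}(n)$.

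Finally, $\Reach(T_2)$ is in PSPACE. The parameters (ii) with polynomial $D$ cover every machine with polynomial space, so it is PSPACE-hard.
\end{proof}

\begin{corollary}\label{chain}
Assume that unsatisfiability of 3-CNF formulas with $v$ variables is not in nondeterministic time $2^{O(v^\gamma)}$ for any $\gamma<1$. Then, for every $m\geq1$, $\Reach(T_{2m+3})$ reduces to $\Reach(T_{2m+1})$ but not conversely, and $\Reach(T_{2m+1})$ is neither in NP nor PSPACE-hard.
\end{corollary}

\begin{proof}
Pad the unsatisfiable formulas with $v$ variables to length at least $2^{v^{m/(m+1)}}$. Exhaustive search puts the padded language in $\C_m$. If it were in $\C_{m+1}$, then the assumption would fail with $\gamma=m(m+2)/(m+1)^2<1$. Hence $\mathrm{NP}\subseteq\C_{m+1}\subsetneq\C_m$. The assumption also implies that unsatisfiability is not in $\C_1$, so $\C_1\neq\mathrm{PSPACE}$. Now apply Theorem \ref{main}.
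\end{proof}

\begin{remark}\label{nocell}
The hardness of $\Reach(T_2)$ does not come from a gadget for the client of Example \ref{cell}. Such a gadget would consist of finitely many copies of $T_2$, each with a target state and words $u,x,y,v$. For a pattern $w$ in the two symbols $x,y$, the words $uwv$ would lead to all targets iff $w\in(xy)^*$.

Put $e=(xy)^2$ and $w=e(xe)^2$. The pattern $e$ is in $(xy)^*$ and $w$ is not. By Remark \ref{states} it suffices to show that $uev\in L_2$ implies $uwv\in L_2$, for all words $u,x,y,v$.
\begin{itemize}
\item If $xy\in\{\la,\lb\}^*$, then $e$ and $w$ both contain $\la\lb$, or both are empty, or both are nonempty powers of one letter. No value changes.
\item If $xy$ contains $\lc$ but neither $\#$ nor $\$$, write $e=e_1\lc e_2$ at the last $\lc$. Then $w=e_1\lc(e_2xe_1\lc)^2e_2$, so the new pieces come in equal pairs.
\item If $xy$ contains $\#$ but not $\$$, then $uwv$ has a block with more than two fields.
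\item If $xy$ contains $\$$, write $e=e_1\$e_2$ at the last $\$$. The blocks of $uwv$ are those of $uev$ and those of $e_2xe_1$. Since $\$e_2x$ is a factor of $e$, all fields of $e_2xe_1$ but one are fields of $uev$. So a non-uniform block of $uev$ survives, and if there is none, each new block is non-uniform or has only values $0$.
\end{itemize}
\end{remark}

\section{Conclusion and Related Work}\label{con}

We studied reachability in stars with an arbitrary server and a fixed client type. Besides polynomial and exponential growth, shortest witnesses can have the growth $2^{\Theta(\log^{1+1/m}n)}$ for every $m\geq1$, and the corresponding problems are complete for the matching classes. Under the assumption of Corollary \ref{chain}, fixed clients thus give rise to infinitely many complexity degrees. Some assumption is needed for this last statement, since it implies $\mathrm{NP}\neq\mathrm{PSPACE}$. Our clients are nondeterministic. We make no claim about deterministic clients with a single target state, and we leave open which other growth rates occur.

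The reduction to stars in \cite{MS13} keeps the components of an arbitrary system as clients, so it does not address a fixed client. The underlying problem is the intersection problem for finite automata, which Kozen \cite{Koz77} proved PSPACE-complete. Fleischer and Kufleitner \cite{FK18} study it for varieties of finite monoids. They obtain NP-completeness for the nontrivial varieties inside $\mathbf{DO}$, and PSPACE-completeness for those not inside $\mathbf{DS}$. The latter are the varieties that recognize $(xy)^*$. Accepting sets can be complemented in their setting, which is not possible in ours, so our results do not concern the gap between $\mathbf{DO}$ and $\mathbf{DS}$. Cano G\'omez and Pin \cite{CP04} determine the largest positive variety of languages that omits $(xy)^*$, which is the algebraic setting of Remark \ref{nocell}. Arrighi et al.\ \cite{AFH21} classify the intersection problem along hierarchies of star-free languages. Trichotomies for a fixed finite object are known for subpower membership in combinatorial Rees matrix semigroups with an adjoined identity \cite{Ste19} and for regular simple path queries \cite{BBG13}. Intermediate problems are classically obtained by Ladner's diagonalization \cite{Lad75}. The problems here are explicit, and their complexity is determined exactly.

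Three ingredients of our proofs have earlier sources. Row and diagonal parities, and the order in which Lemma \ref{widen} resolves them, are familiar from array codes and zigzag decoding \cite{BBBM95,SG13}. The dimensions of subcodes supported on intervals, from which $\Phi$ is built, are standard in the theory of trellises \cite{For94}. The tree of configurations in Section \ref{lower} goes back to Savitch \cite{Sav70}.

\begin{thebibliography}{99}
\bibitem{AFH21} E. Arrighi, H. Fernau, S. Hoffmann, M. Holzer, I. Jecker, M. de Oliveira Oliveira, P. Wolf: \emph{On the Complexity of Intersection Non-emptiness for Star-Free Language Classes}. FSTTCS 2021. arXiv:2110.01279.
\bibitem{BBG13} G. Bagan, A. Bonifati, B. Groz: \emph{A Trichotomy for Regular Simple Path Queries on Graphs}. PODS 2013. arXiv:1212.6857.
\bibitem{BBBM95} M. Blaum, J. Brady, J. Bruck, J. Menon: \emph{EVENODD: An Efficient Scheme for Tolerating Double Disk Failures in RAID Architectures}. IEEE Trans. Computers 44, 1995.
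\bibitem{CP04} A. Cano G\'omez, J.-\'E. Pin: \emph{Shuffle on Positive Varieties of Languages}. Theoret. Comput. Sci. 312, 2004.
\bibitem{CGI16} M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider: \emph{Nondeterministic Extensions of the Strong Exponential Time Hypothesis and Consequences for Non-reducibility}. ITCS 2016.
\bibitem{FK18} L. Fleischer, M. Kufleitner: \emph{The Intersection Problem for Finite Monoids}. STACS 2018. arXiv:1711.08717.
\bibitem{For94} G. D. Forney: \emph{Dimension/Length Profiles and Trellis Complexity of Linear Block Codes}. IEEE Trans. Inform. Theory 40, 1994.
\bibitem{GS05} G. G\"ossler, J. Sifakis: \emph{Composition for Component-Based Modeling}. Sci. Comput. Program. 55, 2005.
\bibitem{Koz77} D. Kozen: \emph{Lower Bounds for Natural Proof Systems}. FOCS 1977.
\bibitem{Lad75} R. Ladner: \emph{On the Structure of Polynomial Time Reducibility}. J. ACM 22, 1975.
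\bibitem{MM08} M. Majster-Cederbaum, C. Minnameier: \emph{Everything Is PSPACE-Complete in Interaction Systems}. ICTAC 2008.
\bibitem{MS13} M. Majster-Cederbaum, N. Semmelrock: \emph{Reachability in Cooperating Systems with Architectural Constraints is PSPACE-Complete}. GRAPHITE 2013. arXiv:1312.7615.
\bibitem{Sav70} W. Savitch: \emph{Relationships between Nondeterministic and Deterministic Tape Complexities}. J. Comput. System Sci. 4, 1970.
\bibitem{Sch78} T. Schaefer: \emph{The Complexity of Satisfiability Problems}. STOC 1978.
\bibitem{Ste19} M. Steindl: \emph{On Semigroups with PSPACE-Complete Subpower Membership Problem}. arXiv:1604.01757.
\bibitem{SG13} C. W. Sung, X. Gong: \emph{A ZigZag-Decodable Code with the MDS Property for Distributed Storage Systems}. ISIT 2013.
\end{thebibliography}

\end{document}
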